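\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathscr{M}}

\title{Certifying a Return to Baseline\\ under Stationarity Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A subject is monitored for $n$ periods, receives an intervention, and is then monitored until its effect can be declared over. We construct a sequential rule whose probability of making this declaration prematurely is at most $\alpha$, for every $n$, over an unbounded horizon, for every fading effect and for every stationary baseline. No independence, mixing, moment or smoothness condition is needed. We then determine the optimal delay, which has a phase transition in the duration $r$ of the effect. If $r/n$ tends to a limit below $\alpha/(1-\alpha)$, the optimal delay is asymptotic to $(\log r)/I$, where $I$ is an information rate. This is also the delay of an oracle that knows the law of the baseline. If the limit is above $\alpha/(1-\alpha)$, the optimal delay is asymptotic to $r/\alpha$, however small the noise. One rule attains both constants over a class that contains all i.i.d.\ baselines and a broad family of hidden Markov ones. At level $5\%$, a return can thus be reliably certified if the baseline is $19$ times as long as the effect or the follow-up is $20$ times as long, and not otherwise.

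\medskip\noindent\textit{Key words and phrases.}
anytime-valid inference, detection delay, empirical calibration, maximal inequality, return-to-baseline, stationary process.
\end{abstract}

\section{Introduction}

A patient receives a drug, a monitored signal moves away from its usual level, and some time later it is back. It is tempting to conclude that the drug has stopped acting. However, the same record arises if the drug is still acting and the patient's own baseline has meanwhile moved in the opposite direction. To certify a \emph{return to baseline} (RtB) is to exclude this second explanation with a prescribed probability of error, using the record of that one patient.

\citet{RS} posed RtB as a sequential testing problem and asked for a procedure that is subject-specific, distribution-free and valid under continuous monitoring. They calibrate a discrepancy on the baseline data and declare a return when it becomes small. Their theorem, proved for independent periods, bounds the expected discrepancy under the baseline, and so protects against declaring the return too \emph{late}. It gives no protection against declaring it too \emph{early}. In four of their five experiments this happens in $3.6\%$ to $9.6\%$ of the runs, and in the remaining one it happens in all of them. They leave open the treatment of temporal dependence, the analysis of the delay, and the inclusion of a tolerance.

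Neighbouring work does not settle these questions. The classical theory of optimal delays \citep{Lorden,Lai} starts from a specified pre-change model, and transient changes have been studied by likelihood methods \citep{BM}. Recent detectors dispense with knowledge of the pre-change law, but their finite-sample guarantees use independence, exchangeability or a Markov model \citep{BR,SR}. Closest in aim is \citet{Hein}, who sequentially certifies that a smooth mean function has entered a tolerance band. There the level is asymptotic, the horizon is fixed, and the dependence must decay at a polynomial rate. In the related problem of conformal prediction for time series, \citet{BP} bound the loss of coverage in terms of mixing coefficients. A clinician with one record cannot know such coefficients, because a slow fluctuation need not have shown itself yet.

We assume only that the baseline is stationary. This allows us to slide the intervention along one trajectory and count the positions at which a rule would err. The device is the one behind the maximal ergodic theorem \citep{Wiener}, and \citet{Harris} used it to obtain a fixed-sample test of independence between two time series. Its simplest consequence is well known: an event that recurs in a stationary way is absent for $n$ periods and then occurs within the next $r$ with probability at most $r/(n+r)$; compare \citet{Kac} and \citet{Gott}. The difficulty in the RtB problem is that the baseline is never observed again after the intervention. Evidence from the follow-up must nonetheless be used, and it must be combined with evidence from the baseline, over all possible return times, without splitting $\alpha$.

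Our first contribution is a maximal inequality that achieves this and takes the place of Ville's inequality. It gives exact, anytime-valid control of premature declarations. Our second contribution is the optimal delay. For effects that last at most $r$ periods it is, to first order,
\[
\frac{\log r}{I}\quad\text{if}\quad \frac rn<\frac{\alpha}{1-\alpha},
\qquad\qquad
\frac{r}{\alpha}\quad\text{if}\quad \frac rn>\frac{\alpha}{1-\alpha}.
\]
Below the threshold, protection against arbitrary dependence costs nothing to first order. Above it, the delay jumps from logarithmic to linear.

Section~\ref{sec:framework} sets up the problem, constructs the rule and states its error guarantee. Section~\ref{sec:delay} contains the upper and lower bounds on the delay, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{A framework for certifying the return to baseline}
\label{sec:framework}

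\subsection{The certification problem}

Each period is summarised by a real number, such as the median or an interquantile range of the measurements taken in it. Let $Y=(Y_t)_{t\in\mathbb Z}$ be the summaries that would be seen without any intervention. We call $Y$ the \emph{baseline} and assume throughout that it is strictly stationary. The intervention takes place just after period $0$, and we sequentially observe
\[
X_{-n+1},\dots,X_0,X_1,X_2,\dots,\qquad\text{where } X_t=Y_t \text{ for } t\le0.
\]
The \emph{effect} in period $t\ge1$ is $X_t-Y_t$. The intervention \emph{ends by} $r$ if $X_t=Y_t$ for all $t>r$. Intervals of times are always intervals of integers.

An arbitrarily small effect cannot be excluded, so we fix a tolerance $\eps>0$. We orient the summary so that the intervention raises it, and let
\[
R=\sup\{t\ge0: X_i\ge Y_i+\eps \text{ for } 1\le i\le t\}\in\{0,1,\dots,\infty\}.
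\]
A \emph{rule} is a stopping time $\tau\in\{1,2,\dots,\infty\}$ of the observations, possibly randomised, at which the return is declared. The declaration is \emph{premature} if $\tau$ is finite and at most $R$. We write this event as $\{\tau\le R\}$.

\subsection{A model for the intervention}

We say that the intervention \emph{fades} if one of the following holds.
\begin{enumerate}
\item[(F1)] The effect $X_t-Y_t$ is non-increasing in $t\ge1$. It may be random, and may depend on $Y$ in any way.
\item[(F2)] There are a stationary process $W$ and measurable functions $h$ and $h_1\ge h_2\ge\cdots$ such that $Y_t=h(W_t)$ for all $t$, and $X_t=h_t(W_t)$ for $t\ge1$.
\end{enumerate}
Both conditions allow a permanent effect. A rule has \emph{level} $\alpha$ if $P(\tau\le R)\le\alpha$ for every stationary baseline and every fading intervention. A declaration that is not premature means that the effect has dropped below $\eps$ in some period up to $\tau$. Under (F1) it then stays below $\eps$ for good. We shall also determine what can be done without fading.

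\subsection{Examples of data models}

\noindent\textbf{Example 1}
In the generic problem of \citet{RS} the periods are independent, with one law under the baseline and laws $P_1,P_2,\dots$ afterwards. If these decrease stochastically, then (F2) holds with $W_t$ independent and uniform, and with $h,h_t$ the quantile functions.

\medskip\noindent\textbf{Example 2}
Let $W_t$ be the state of the patient and let $c_1\ge c_2\ge\cdots\ge0$ be the concentration of a drug. If $Y_t=h(W_t,0)$ and $X_t=h(W_t,c_t)$, with $h$ non-decreasing in the concentration, then (F2) holds. The sensitivity to the drug may vary from period to period, and $W$ may have long memory or fail to be ergodic.

\subsection{An empirically calibrated statistic}

Choose positive integers $b,\ell,w$ with $b\ell\le w<n$, a slack $\eta\in(0,1/3)$ and a threshold $c>0$. Let $\mathcal C_b$ be the set of continuous functions $g:[-\infty,\infty]^b\to[1,\infty)$ that are non-increasing in each argument. Such a score is large on blocks of low values. Choose a finite list of scores from $\mathcal C_b$, and let $\G$ consist of all their translates
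\[
g_\lambda(x_1,\dots,x_b)=g(x_1-\lambda,\dots,x_b-\lambda),\qquad\lambda\in\mathbb R.
\]
For a sequence $x$ write $g(x,t)=g(x_{t-b+1},\dots,x_t)$. For $g\in\G$ and a function $D:\G\to(0,\infty)$ define
\[
D_t^x(g)=\frac1{w-b+1}\sum_{i=t-w+b}^{t}g(x,i),\qquad
\Pi_t(x,D)=\sup_{g\in\G}\max_{1\le j\le\ell}\prod_{i=0}^{j-1}\frac{g(x,t-ib)}{b\,D(g)}.
\]
Both involve $x$ only through the window $(t-w,t]$, and $\Pi_t(x,D)$ is non-increasing in $x$ and in $D$. As in \citet{RS}, scores will be divided by a norming constant computed from the baseline, here $D_0^X$. The products are of CUSUM type \citep{Page}. We do not need them to be super-martingales.

Put $n_0=n-w$. Let $\tilde X_i=X_i-\eps$ for $i\ge1$ and $\tilde X_i=+\infty$ for $i\le0$, so that $\tilde X$ is an upper bound on $Y$ up to time $R$. We distinguish three kinds of times.
\begin{enumerate}
\item[(a)] A time $t\ge-n_0$ is \emph{quiet} if $D_t^X\ge D_0^X-\eta$ on $\G$ and $\Pi_t(X,D_0^X-2\eta)<c$. The data look like the baseline there.
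\item[(b)] A time $t\ge1$ is a \emph{signal} if $\Pi_t(\tilde X,D_0^X)\ge c$. If the effect were still present, $Y$ would have to be unusually low there.
\item[(c)] A time $t\ge w$ is \emph{settled} if it is both quiet and a signal.
\end{enumerate}

\subsection{A process to certify the return to baseline}

For $w\le k\le T$, let $N(k,T)$ be the number of $t\in[k,T]$ for which $[t,\min(t+n,T)]$ contains a time that is not settled. If some time in $[-n_0,0]$ is not quiet, set $\M_T'=\M_T=0$ for all $T$. Otherwise set
\begin{equation}\label{eq:M}
\M_T'=\max_{\text{signals }k\le T}\frac{n_0+k}{k},\qquad
\M_T=\max\Big\{\M_T',\ \max_{w\le k\le T}\frac{T-k}{k+3N(k,T)}\Big\},
\end{equation}
with $\max\emptyset=0$. The first ratio compares the length $k$ of the apparent excursion with the length of the baseline. The second compares it with the length of the follow-up, with a charge for relapses. Our rules are
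\[
\hat\tau=\inf\{T\ge1:\M_T\ge1/\alpha\},\qquad
\hat\tau'=\inf\{T\ge1:\M'_T\ge1/\alpha\}\ge\hat\tau.
\]
They are unchanged if a constant is added to all observations. After a quiet baseline, a signal at time $k$ stops both rules as soon as
\[
k\le\kappa:=\frac{\alpha n_0}{1-\alpha}.
\]

\begin{theorem}\label{thm:level}
Let $0<\alpha\le1/2$. For every $n$, every choice of the tuning parameters, every stationary baseline and every fading intervention,
\[
P\big(\M_T\ge1/\alpha\text{ for some finite }T\le R\big)\le\alpha.
\]
Thus $\hat\tau$ has level $\alpha$. For $\M'$ the inequality holds for every intervention, fading or not.
\end{theorem}
\begin{proof}See Appendix~\ref{app:level}.\end{proof}

The maximum in \eqref{eq:M} carries no correction for multiplicity, either over $k$ or between the two ratios. A poor choice of tuning parameters can delay the declaration, but cannot invalidate it.

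\begin{remark}
If there are several summaries, or the direction of the effect is unknown, one can run $\hat\tau$ for each summary and each sign, and stop when all have stopped. This is the intersection--union principle \citep{BH}. The bound $\alpha$ then holds for each summary and sign for which the intervention fades.
\end{remark}

\begin{remark}\label{rem:metric}
The rule $\hat\tau'$ has a version that needs no ordering. Let the observations take values in any standard Borel space, and take any measurable pseudometric between windows of $w$ periods, such as a distance between empirical distributions. Call $t$ quiet if its window is within $\eps/4$ of the window at $0$, and a signal if moreover $t\ge w$. The probability that $\hat\tau'$ stops at a time when the windows of $X$ and $Y$ are more than $\eps$ apart is then at most $\alpha$. This is proved at the end of Appendix~\ref{app:level}.
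\end{remark}

\section{The delay of certification}
\label{sec:delay}

From now on $0<\alpha\le1/2$ is fixed.

\subsection{An upper bound}

Let $\mu(g)=Eg(Y,0)$. Call a time $t$ \emph{regular} if
\begin{equation}\label{eq:regular}
\sup_{g\in\G}|D_t^Y(g)-\mu(g)|\le\frac\eta2,\qquad
\Pi_t(Y,\mu-3\eta)<c,\qquad
\Pi_t(Y-\eps,\mu+\eta)\ge c.
\end{equation}
Let $\pi$ be the probability that some time in $[0,n]$ is not regular. This one number controls the delay for effects of every duration.

\begin{theorem}\label{thm:upper}
Consider any stationary baseline and any intervention that ends by $r$. If $r+w\le\kappa$, then $P(\hat\tau'\le r+w)\ge1-2\pi$. For every $r$ and every $\delta\in(0,1)$,
\[
P\Big(\hat\tau\le r+w+\Big\lceil\frac{(1+\delta)(r+w)}{\alpha}\Big\rceil\Big)\ge1-\frac{10\pi}{\alpha\delta}.
\]
\end{theorem}

Ergodicity is enough to make $\pi$ small, with a window that is an arbitrarily small fraction of the baseline. Write $\phi(x)=1/(1+e^x)$.

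\begin{corollary}\label{cor:ergodic}
Take $b=1$, $\ell=w=\lceil\zeta n\rceil$, $\eta=\zeta^2$, $c=\exp(4\zeta^2w)$ and the single score $1+\zeta\phi$. If $Y$ is ergodic and $0<6\zeta<E\phi(Y_0-\eps)-E\phi(Y_0)$, then $\pi\to0$ as $n\to\infty$.
\end{corollary}
\begin{proof}Both statements are proved in Appendix~\ref{app:upper}.\end{proof}

\subsection{A lower bound}

The next bound applies to every rule and every sample size. Given a stationary $Y$, let $P_{j,\nu}$ be the law of the record $X_t=Y_t+\nu+\eps1\{1\le t\le j\}$. Its baseline is $Y$ shifted by $\nu$, and its effect stops after $j$ periods.

\begin{theorem}\label{thm:lower}
Let $r,m\ge1$ be integers, and let $\tau$ satisfy $P(\tau<\infty)\le\alpha$ whenever the baseline is stationary and the effect equals $\eps$ for ever. Then, for every stationary $Y$,
\begin{equation}\label{eq:lower}
\inf_{1\le j\le r,\ \nu\in\mathbb R}P_{j,\nu}(\tau\le j+m)\le\frac{\alpha\max(n+r,m)}{r}.
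\end{equation}
With $\nu=0$ fixed, the infimum over $j$ is at most $\alpha(n+r+m)/r$. If $P(\tau\le R)\le\alpha$ for all stationary baselines and all interventions, fading or not, then the left side of \eqref{eq:lower} is at most $\alpha(n+r)/r$, whatever $m$ is.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} and Corollary~\ref{cor:ergodic} locate the transition for every ergodic baseline. To first order, effects of duration up to $r$ can be certified within $m$ further periods exactly when $r\le\alpha\max(n+r,m)$.

\subsection{The optimal delay}

To identify the delay below the threshold we need control of large deviations. Call $Y$ \emph{decoupled} if, for some $C\ge1$,
\begin{equation}\label{eq:dec}
C^{-1}P(E)P(E')\le P(E\cap E')\le C\,P(E)P(E')
\end{equation}
for all $E\in\sigma(Y_t:t\le0)$ and $E'\in\sigma(Y_t:t\ge1)$. This covers all i.i.d.\ sequences, all stationary Markov chains whose transition density with respect to the invariant law lies in $[1/C,C]$, and all hidden Markov models driven by such a chain. The rule is not told $C$.

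Let $P^{(b)}$ be the law of $(Y_1,\dots,Y_b)$. Let $\mathcal Q_b$ be the set of laws of real random vectors $V$ that can be coupled with $Y$ so that $V_i\ge Y_i+\eps$ for $1\le i\le b$. Define
\[
I_b=\inf_{Q\in\mathcal Q_b}\KL(P^{(b)}\|Q),\qquad I=\lim_{b\to\infty}I_b/b.
\]
For decoupled $Y$ the limit exists in $(0,\infty]$, by Lemma~\ref{lem:rate} below. For independent Gaussian periods of variance $\sigma^2$ the likelihood ratio is monotone, the infimum is attained by the law of $Y+\eps$, and $I=\eps^2/(2\sigma^2)$.

Given $Y$ and integers $r_n$, say that rules $\tau_n$, based on $n$ baseline periods, have \emph{delay} $d_n$ if
\[
\inf P(\tau_n\le j+d_n)\to1.
\]
The infimum is over $0\le j\le r_n$, over baselines distributed as $Y+\nu$ with $\nu\in\mathbb R$, and over fading interventions that end by $j$.

\begin{theorem}\label{thm:main}
There is a choice of tuning parameters, depending only on $n$, for which the level $\alpha$ rules $\hat\tau$ have the following properties. Let $Y$ be decoupled, let $r_n/n\to\rho\in(0,\infty]$, and let $\delta\in(0,1)$.
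\begin{enumerate}
\item[(a)] If $\rho<\alpha/(1-\alpha)$ and $I<\infty$, then $\hat\tau$ and $\hat\tau'$ have delay $(1+\delta)(\log r_n)/I$. No rules of level $\alpha$ have delay $(1-\delta)(\log r_n)/I$, even if the level is required only for baselines with the law of $Y$.
\item[(b)] If $\rho>\alpha/(1-\alpha)$, then $\hat\tau$ has delay $(1+\delta)r_n/\alpha$. No rules of level $\alpha$ have delay $(1-\delta)r_n/\alpha$, even if the level is required only for decoupled baselines and a constant effect.
\item[(c)] If $\rho>\alpha/(1-\alpha)$, then rules that satisfy $P(\tau_n\le R)\le\alpha$ for all stationary baselines and all interventions, fading or not, do not have delay $d_n$ for any sequence of finite $d_n$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\subsection{Discussion of the bounds}

The linear delay is not caused by noise. Suppose that $Y$ is constant, and take $b=\ell=w=1$ and $g=1+\phi$. For small $\eta$ we can choose $c$ with $1/(1-3\eta)<c\le g(-\eps)/(g(0)+\eta)$, and then $\pi=0$. The delay of $\hat\tau$ is at most one period if $r+1\le\alpha(n+r)$, and at most $(r+1)/\alpha+2$ in any case. By Theorem~\ref{thm:lower}, sure certification within $m$ periods requires $r\le\alpha\max(n+r,m)$. The bounds therefore nearly agree in finite samples too.

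Nor is it caused by a failure of mixing. By part (b), assuming that the baseline is decoupled does not help as long as no bound on $C$ is given. Knowing the location of the baseline helps only a little: the threshold is unchanged, and a follow-up of $r/\alpha-r-n$ periods is still necessary. Fading is what makes the follow-up informative. Without it, part (c) shows that no amount of waiting compensates for a short baseline.

For study design, take $\alpha=0.05$ and an effect lasting $35$ hours, the duration reported in the case study of \citet{RS}. Reliable certification needs about $28$ days of baseline or $29$ days of follow-up. With one week of baseline and six days of monitoring, \eqref{eq:lower} limits the worst-case probability of certification to $0.05\cdot203/35=0.29$. A higher sampling frequency leaves this number unchanged. Certification from a record of that length must rest on information beyond stationarity, such as a bound on the speed of mixing.

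\section{Conclusions}
\label{sec:concl}

A return to baseline can be certified from one subject's record, with exact and anytime-valid control of premature declarations, when nothing is known about the baseline except that it is stationary. The optimal delay is that of an oracle until the effect outlasts a fraction $\alpha/(1-\alpha)$ of the baseline. Beyond that point it is $1/\alpha$ times the duration of the effect.

Some questions remain. We have not treated the critical case $\rho=\alpha/(1-\alpha)$, and the constant $I$ is established only for decoupled baselines. The tuning that attains it is designed for the limit and is not a practical recommendation; in applications a short list of scores is more sensible, and Theorem~\ref{thm:level} covers any such list. Finally, our use of the follow-up relies on an ordering of the effects. It would be useful to find a notion of fading that plays the same role in the setting of Remark~\ref{rem:metric}.

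\appendix

\section{Proof of Theorem~\ref{thm:level}}
\label{app:level}

\noindent\textbf{Sliding the intervention}
For each \emph{origin} $a\in\mathbb Z$ we construct a record $X^a$ such that $(Y_{a+t},X^a_{a+t})_t$ has the law of $(Y_t,X_t)_t$. For $t\le a$ set $X^a_t=Y_t$. Under (F2) set $X^a_t=h_{t-a}(W_t)$ for $t>a$. Otherwise draw $(X^a_{a+t})_{t\ge1}$ from the conditional law of $(X_t)_{t\ge1}$ given $Y$, evaluated at the path $(Y_{a+t})_t$, independently over $a$ given $Y$.

Run the procedure on each record, and let $\hat\tau^a$ and $R^a$ be the resulting durations, counted from $a$. All other times are calendar times, and we speak of times that are quiet, signals or settled \emph{for} $a$. Abbreviate $D_t=D^Y_t$, so that the norming function of origin $a$ is $D_a$.

Fix $H\in\mathbb N$ and call $a$ \emph{bad} if $\hat\tau^a\le\min(R^a,H)$. We show that almost surely, for every $\Lambda\in\mathbb N$,
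\begin{equation}\label{eq:count}
|\{\text{bad origins in }[1,\Lambda]\}|\le\alpha(\Lambda+H)+\kappa+H.
\end{equation}
The left side has expectation $\Lambda P(\hat\tau\le\min(R,H))$. Dividing by $\Lambda$ and letting first $\Lambda$ and then $H$ tend to infinity proves the theorem.

\medskip\noindent\textbf{Two kinds of bad origins}
For bad $a$ put $f_a=a+\hat\tau^a$. All times in $[a-n_0,a]$ are quiet for $a$, and
\begin{equation}\label{eq:dom}
\tilde X^a_t\ge Y_t,\qquad t\le f_a.
\end{equation}
Call $a$ \emph{fast} if its process $\M'$ is at least $1/\alpha$ when the rule stops. Then $f_a$ is a signal for $a$, and $f_a-a\le\kappa\le n_0$. In this case put $e_a=f_a$.

Otherwise call $a$ \emph{slow}. Choose $k_a$ attaining the second maximum in \eqref{eq:M}, put $e_a=a+k_a$, and let $N_a$ be the corresponding value of $N$. Then
\begin{equation}\label{eq:slow}
k_a+3N_a\le\alpha(f_a-e_a).
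\end{equation}
Let $A_a\le N_a$ be the number of times in $[e_a,f_a]$ that are not settled for $a$. By \eqref{eq:slow} this interval contains a settled time, and the first one is at most $e_a+A_a$. That time is a signal and $a$ is not fast, so
\begin{equation}\label{eq:long}
k_a+A_a>\kappa.
\end{equation}

\medskip\noindent\textbf{Bad origins exclude one another}

\begin{lemma}\label{lem:one}
If $a$ is fast, and $u,v$ are bad with $a\le u<e_a\le v$, then $v-u>n_0$.
\end{lemma}
\begin{proof}
Since $u-a\le n_0$, the time $a$ is quiet for $u$, so $D_a\ge D_u-\eta$. Suppose that $v-u\le n_0$. Then $u$ and $e_a$ are quiet for $v$. The first of these facts gives $D_a\ge D_v-2\eta$. The second, together with \eqref{eq:dom}, gives the contradiction
\[
c>\Pi_{e_a}(Y,D_v-2\eta)\ge\Pi_{e_a}(\tilde X^a,D_a)\ge c.\qedhere
\]
\end{proof}

The next lemma is the only place where fading is used.

\begin{lemma}\label{lem:two}
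Let $a,u$ be bad, with $u\le f_a$ and $u$ settled for $a$. If $u<t\le\min(f_a,f_u)$ and $t$ is a signal for $u$, then $t$ is not quiet for $a$.
\end{lemma}
\begin{proof}
Since $u\ge a+w$, the window $(u-w,u]$ lies in $(a,f_a]$. There is a real $\lambda$ with
\[
Y_i\le X_i^a-\lambda\quad(u-w<i\le u),\qquad
\tilde X_i^u\ge X_i^a-\lambda\quad(i\le t).
\]
The second inequality is trivial for $i\le u$. Under (F1) take $\lambda=X^a_u-Y_u$. Monotonicity of the effect gives the first inequality, and with \eqref{eq:dom} it gives $\tilde X^u_i\ge Y_i\ge X^a_i-\lambda$ for $u<i\le t$. Under (F2) take $\lambda=\eps$. The first inequality is then \eqref{eq:dom}, and the second follows from $h_{i-u}\ge h_{i-a}$.

As $u$ is quiet for $a$, every $g\in\G$ satisfies
\[
D_u(g)\ge D_u^{X^a}(g_\lambda)\ge D_a(g_\lambda)-\eta,\qquad
g(\tilde X^u,i)\le g_\lambda(X^a,i)\quad(i\le t).
\]
Since $g_\lambda\in\G$, we conclude that $c\le\Pi_t(\tilde X^u,D_u)\le\Pi_t(X^a,D_a-2\eta)$.
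\end{proof}

\medskip\noindent\textbf{Bad origins inside a follow-up}
Say that a slow origin $a$ \emph{absorbs} a bad origin $u\in[e_a,f_a]$ if $u$ is not settled for $a$, or if $f_u\le f_a$. Fast origins absorb nothing.

\begin{lemma}\label{lem:absorb}
A slow origin $a$ absorbs at most $2N_a$ origins.
\end{lemma}
\begin{proof}
At most $N_a$ absorbed origins are among the times counted by $N_a$. Let $\mathcal U$ be the set of the others, and let $u\in\mathcal U$. All of $[u,\min(u+n,f_a)]$ is settled for $a$, and hence $f_u\le f_a$. If $u$ were fast, its signal $f_u$ would lie in that interval, contrary to Lemma~\ref{lem:two}. So $u$ is slow.

By Lemma~\ref{lem:two}, no time in $[e_u,f_u]$ is settled for both $a$ and $u$. Thus $[u,f_u]$ contains at most $k_u+A_u$ times that are settled for $a$. It contains at least $f_u-e_u-A_u$ times that are not, and this number is at least $k_u+A_u$ by \eqref{eq:slow}.

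Take the smallest $u\in\mathcal U$, remove $[u,f_u]$, and repeat. This covers $\mathcal U$ by disjoint subintervals of $[e_a,f_a]$. In each of them the times settled for $a$ are no more numerous than the others. Every element of $\mathcal U$ is settled for $a$, so $|\mathcal U|\le A_a\le N_a$.
\end{proof}

\medskip\noindent\textbf{Decomposition}
Assume that $[1,\Lambda]$ contains a bad origin, and let $a_1$ be the first. Given $a_i$, let $a_{i+1}$ be the first bad origin in $[e_{a_i},\Lambda]$ that is not absorbed by $a_i$. The construction ends at some $a_q$; put $a_{q+1}=\Lambda+1$. Write $e_i,f_i,k_i,N_i,A_i$ for the quantities attached to $a_i$, and let $B_i$ be the number of bad origins in $[a_i,a_{i+1})$.

If $a_i$ is fast, define $s_i$ by letting $a_i+s_i-1$ be the last bad origin in $[a_i,e_i)$. Then $B_i\le s_i\le\kappa$. If $a_i$ is slow, put $s_i=k_i+A_i$. Then $s_i>\kappa$ by \eqref{eq:long}, and $B_i\le k_i+2N_i$ by Lemma~\ref{lem:absorb}. Since $\alpha\le1/2$, \eqref{eq:slow} yields
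\begin{equation}\label{eq:pay}
B_i\le\alpha(f_i-e_i-2A_i)\qquad\text{for slow }a_i.
\end{equation}
In both cases $B_i,s_i\le H$. With $z_i=a_i+s_i$ and $\sigma_i=\min(s_i,\kappa)$, we claim that
\begin{equation}\label{eq:tel}
B_i+\sigma_{i+1}-\sigma_i\le\alpha(z_{i+1}-z_i),\qquad1\le i<q.
\end{equation}

\emph{Case 1: $a_i$ is fast.} The left side is at most $\sigma_{i+1}$. Lemma~\ref{lem:one}, with $u=z_i-1$ and $v=a_{i+1}$, gives $a_{i+1}\ge z_i+n_0$. So the right side is at least $\alpha(n_0+\sigma_{i+1})$. This is at least $\sigma_{i+1}$, because $\sigma_{i+1}\le\kappa$.

\emph{Case 2: $a_i$ is slow and $a_{i+1}$ is fast.} Since $a_{i+1}$ is not absorbed, $f_{i+1}>f_i$, and so $a_{i+1}\ge f_i-\kappa$. Therefore
\[
z_{i+1}-z_i\ge(f_i-e_i-A_i)-(\kappa-s_{i+1}).
\]
By \eqref{eq:pay}, the right side of \eqref{eq:tel} is at least $B_i-(\kappa-s_{i+1})$, which is the left side.

\emph{Case 3: both are slow.} The left side equals $B_i$, and $z_i=e_i+A_i$. By \eqref{eq:pay} it suffices to show that $z_{i+1}=e_{i+1}+A_{i+1}\ge f_i-A_i$. This is clear if $e_{i+1}>f_i$. Otherwise $a_{i+1}\in[e_i,f_i]$. Not being absorbed, $a_{i+1}$ is settled for $a_i$, and $f_{i+1}>f_i$. By Lemma~\ref{lem:two}, no time in $[e_{i+1},f_i]$ is settled for both origins. Hence $f_i-e_{i+1}\le A_i+A_{i+1}$, as required.

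\medskip\noindent\textbf{Completing the count}
Summing \eqref{eq:tel} gives $\sum_{i<q}B_i\le\alpha(z_q-z_1)+\kappa$. Since $z_q\le\Lambda+H$ and $B_q\le H$, this proves \eqref{eq:count}.

If badness is defined through $\hat\tau'$, every bad origin is fast. Only Case~1 occurs, and fading is not used. For Remark~\ref{rem:metric}, call an origin bad if it commits the error described there. Again only Lemma~\ref{lem:one} is needed. If $v-u\le n_0$, consider the window of $X^a$ at $e_a$, followed by the windows of $Y$ at $a$, $u$, $v$ and $e_a$. Consecutive windows in this list are within $\eps/4$ of each other. So the first and last are within $\eps$, and $a$ is not bad, a contradiction.

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:ergodic}}
\label{app:upper}

\noindent\textbf{Bound on the delay}
With probability $1-\pi$, all times in $[-n,0]$ are regular. On this event $|D_0^X-\mu|\le\eta/2$ on $\G$. By \eqref{eq:regular} and monotonicity of $\Pi_t$, all of $[-n_0,0]$ is then quiet, and every regular $t\ge k:=r+w$ is settled. The time $k$ is regular with probability at least $1-\pi$, which proves the first claim.

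Let $m=\lceil(1+\delta)k/\alpha\rceil$, so that $m+1\le3k/\alpha$. On the same event $N(k,k+m)\le N^*$, where $N^*$ counts the $t\in[k,k+m]$ for which $[t,t+n]$ contains a time that is not regular. By stationarity $EN^*=(m+1)\pi$, and so $P(3N^*>\delta k)\le9\pi/(\alpha\delta)$. If $3N^*\le\delta k$, then $\M_{k+m}\ge1/\alpha$. This proves the second claim.

\medskip\noindent\textbf{Brackets}
Let $g\le K$ be a score from the list. On real arguments $g_\lambda$ is non-decreasing and continuous in $\lambda\in[-\infty,\infty]$, where $g_{\pm\infty}$ are constants. So there is a grid of at most $4K/\eta+2$ values of $\lambda$ along which $\mu(g_\lambda)$ increases by at most $\eta/4$ per step. We call the corresponding functions \emph{brackets}. Every $g\in\G$ lies between two brackets:
\begin{equation}\label{eq:bracket}
g^-\le g\le g^+,\qquad\mu(g^+)-\mu(g^-)\le\eta/4.
\end{equation}
The first condition in \eqref{eq:regular} holds whenever $|D_t^Y-\mu|\le\eta/4$ on all brackets.

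\medskip\noindent\textbf{Ergodic baselines}
In Corollary~\ref{cor:ergodic} the brackets do not depend on $n$. For each bounded measurable $\psi$, the ergodic theorem shows that the sums of $\psi(Y_i)-E\psi(Y_0)$ over subintervals of $[-n,n]$ are uniformly $o(n)$, almost surely. Applied to the brackets, this gives the first condition for all $t\in[0,n]$ once $n$ is large.

Since $\eta<1/36$, Jensen's inequality and \eqref{eq:bracket} give
\[
E\log g^+(Y_0)-\log(\mu(g)-3\eta)\le-\log(1-13\eta/4)\le3.6\,\eta.
\]
Thus $\log\Pi_t(Y,\mu-3\eta)\le3.6\,\eta w+o(n)<\log c$, uniformly in $t\in[0,n]$. Finally, for $g=1+\zeta\phi$,
\[
E\log g(Y_0-\eps)-\log(\mu(g)+\eta)\ge\zeta\{E\phi(Y_0-\eps)-E\phi(Y_0)\}-\tfrac32\zeta^2\ge4.5\,\eta.
\]
The product with $j=\ell$ factors then gives the third condition.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\noindent\textbf{A descending staircase}
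Let $p$ be the left side of \eqref{eq:lower}, let $L=\max(n+r,m)$, and let $q\ge2$ be an integer. Take $U_0$ uniform on $\{0,\dots,qL-1\}$ and independent of $Y$, and put
\[
U_t=(U_0+t)\bmod qL,\qquad S_t=-\eps\lfloor U_t/L\rfloor.
\]
The baseline $Y+S$ is stationary. With a permanent effect $\eps$, the record is $X_t=Y_t+S_t+\eps1\{t\ge1\}$. The events
\[
E_{i,j}=\{U_0=(i+1)L-1-j\},\qquad0\le i\le q-2,\quad1\le j\le r,
\]
are disjoint and have probability $1/(qL)$. On $E_{i,j}$ we have $S_t=-i\eps$ for $-n<t\le j$, and $S_t=-(i+1)\eps$ for $j<t\le j+m$. Given $E_{i,j}$, the record up to time $j+m$ therefore has law $P_{j,-i\eps}$. Hence
\[
\alpha\ge P(\tau<\infty)\ge\frac{(q-1)rp}{qL},
\]
and \eqref{eq:lower} follows as $q\to\infty$.

\medskip\noindent\textbf{Decoupled staircases}
Let $U$ instead jump to a uniformly chosen state with probability $\zeta$ at each step. Its transition density with respect to the uniform law lies in $[\zeta,qL]$, so $Y+S$ is decoupled if $Y$ is. As $\zeta\to0$, the law of the record up to time $r+m$ converges in total variation to the one above. For decoupled $Y$, \eqref{eq:lower} thus holds even if the error bound is assumed only for decoupled baselines.

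\medskip\noindent\textbf{A fixed location}
Let $S$ have period $n+r+m$ and a uniform phase, and let it equal $0$ at $n+r$ consecutive times and $-\eps$ at the other $m$. For each $1\le j\le r$ there is a phase in which $S$ steps down just after time $j$. Given that phase, the record up to $j+m$ has law $P_{j,0}$. Therefore $\sum_{j=1}^rP_{j,0}(\tau\le j+m)\le\alpha(n+r+m)$.

\medskip\noindent\textbf{Effects that need not fade}
Use the first staircase with $L=n+r$. Let $J=L-1-(U_0\bmod L)$, and set $X_t=Y_t+S_0+\eps1\{t\le J\}$ for $t\ge1$. Relative to the baseline $Y+S$, the effect is at least $\eps$ until $U_t$ next equals $0$. Given $E_{i,j}$ the record has law $P_{j,-i\eps}$, and $R\ge j+m$ if $i\le q-1-\lceil m/L\rceil$. Hence $\alpha\ge(q-\lceil m/L\rceil)rp/(qL)$, and we let $q\to\infty$.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Since $\rho>\alpha/(1-\alpha)$ means that $\alpha(1+1/\rho)<1$, part (c) and the lower bound in (b) follow from Appendix~\ref{app:lower}. It remains to prove the upper bounds, and the lower bound in (a).

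\medskip\noindent\textbf{Consequences of decoupling}
By \eqref{eq:dec}, the joint law of the past and of the next $j$ consecutive blocks lies between $C^{-j}$ and $C^j$ times the product of their laws. Moreover, the joint law of past and future is a mixture of the product law, with weight $1/C$, and of another coupling of the same marginals. So a function of the past and a function of the future have correlation at most $1-1/C$.

We combine this with the usual doubling argument \citep[cf.][]{Ibr} and dyadic chaining. Let $|\psi|\le K$ be a function of a block of any fixed length, and let $\Sigma_u$ be the sum of $\psi-E\psi$ over $u$ consecutive disjoint blocks. Then $\mathrm{Var}\,\Sigma_{2u}\le4^\beta\,\mathrm{Var}\,\Sigma_u$, where $4^\beta=4-2/C$ and so $\beta\in[1/2,1)$. Each $\Sigma_u$ is a sum over dyadic runs of blocks, with at most one run of each length. Bounding the maximum over runs of a given length by the root of their sum of squares gives
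\begin{equation}\label{eq:chain}
E\max_{u\le2^k}|\Sigma_u|\le\sum_{i=0}^k2^{(k-i)/2}K2^{i\beta}\le(k+1)K2^{k\beta}.
\end{equation}
In particular, the weak law of large numbers holds for bounded functions of blocks, and by truncation for integrable ones.

\medskip\noindent\textbf{The information rate}
For $g\in\mathcal C_b$ let $J(g)=E\log g(Y-\eps,0)-\log\mu(g)$. The first identity below is an instance of the duality between growth rates and information projections \citep{GHK,LRR}. We prove it because we need continuous scores.

\begin{lemma}\label{lem:rate}
We have $I_b=\sup_{g\in\mathcal C_b}J(g)$. If $Y$ is decoupled, then $I_b/b$ converges to $I=\sup_b(I_b-\log C)/b$, and $I>0$.
\end{lemma}
\begin{proof}
Let $\Omega=[-\infty,\infty]^b$. For laws on this compact metrisable space, the Donsker--Varadhan formula \citep[Lemma~1.4.3]{DE} states that $\KL(P\|Q)=\sup_f\{\int f\,dP-\log\int e^f\,dQ\}$, over continuous real $f$. Taking $f=\log g_\eps$ shows that $I_b\ge J(g)$.

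For the converse, optimising over an additive constant in $f$ gives
\[
\KL(P^{(b)}\|Q)=\sup_f\Psi(f,Q),\qquad\Psi(f,Q)=\int f\,dP^{(b)}+1-\int e^f\,dQ.
\]
Let $\bar{\mathcal Q}_b$ be defined like $\mathcal Q_b$, but allowing infinite coordinates. It is convex and weakly compact, since the order on $\Omega$ is closed. Replacing $V$ by $Y+\eps$ whenever $V$ has an infinite coordinate only increases its law on $\mathbb R^b$. So the infimum of the divergence over $\bar{\mathcal Q}_b$ is still $I_b$.

The function $\Psi$ is continuous and concave in $f$, and continuous and affine in $Q$, and $Q$ ranges over a compact convex set. Under these conditions the minimax theorem of \citet{Sion} gives $I_b=\sup_f\min_Q\Psi(f,Q)$. Fix $f$ and put $\bar f(x)=\max_{y\in\Omega}f(x\vee y)$. This function is continuous, non-increasing and at least $f$. By taking $V=(Y+\eps)\vee y$, with $y$ the best point of a fine finite net, we see that $\sup_Q\int e^fdQ=Ee^{\bar f(Y+\eps)}$. Here $Y$ stands for $(Y_1,\dots,Y_b)$. Since $1-x\le-\log x$,
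\[
\min_Q\Psi(f,Q)\le E\bar f(Y)-\log Ee^{\bar f(Y+\eps)}=J(g),
\]
where $g\in\mathcal C_b$ is a large enough multiple of $e^{\bar f(\cdot+\eps)}$. This proves the identity.

Multiplying scores on adjacent blocks gives $I_{b+b'}\ge I_b+I_{b'}-\log C$. So $I_b-\log C$ is superadditive, and the formula for $I$ is Fekete's lemma. For positivity, choose $\theta$ strictly between $E\phi(Y_0+\eps)$ and $E\phi(Y_0)$, and let $F=\{x:b^{-1}\sum_i\phi(x_i)\ge\theta\}$. By the weak law $P^{(b)}(F)\to1$, while $\sup_{Q\in\mathcal Q_b}Q(F)\le P(Y+\eps\in F)\to0$. As $\KL(P^{(b)}\|Q)\ge-P^{(b)}(F)\log Q(F)-\log2$, we get $I_b\to\infty$, and so $I>0$.
\end{proof}

\medskip\noindent\textbf{The tuning}
Fix a sequence $g^{(1)},g^{(2)},\dots$, with $g^{(i)}\in\mathcal C_{b_i}$, that contains a uniformly dense subset of every $\mathcal C_b$. Take
\[
b=\lfloor\sqrt{\log\log n}\rfloor,\quad\ell=\lceil2\log n\rceil,\quad w=\lceil n/\log n\rceil,\quad\eta=1/8,\quad c=n\log^3n.
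\]
For each $i\le b$ with $b_i\le b$ and $g^{(i)}\le b$, the list contains the product $G^{(i)}\in\mathcal C_b$ of $g^{(i)}$ over the first $\lfloor b/b_i\rfloor$ disjoint sub-blocks of length $b_i$. For the finitely many $n$ at which these choices are not admissible, use any admissible ones. All scores are bounded by $b^b\le\log n$, so there are $O(\log^2n)$ brackets in total.

\medskip\noindent\textbf{Regularity of the baseline}
We show that $\pi\to0$, taking the conditions in \eqref{eq:regular} in turn.

The sum defining $D_t^Y(g)$ splits into $b$ sums over consecutive disjoint blocks, and each of these is a difference of two partial sums. By \eqref{eq:chain}, every bracket satisfies
\[
E\max_{0\le t\le n}|D_t^Y(g)-\mu(g)|=O(n^{\beta-1}\log^4n),
\]
uniformly. Markov's inequality and a union bound over the brackets settle the first condition.

By \eqref{eq:bracket}, $\mu(g)-3\eta\ge\mu(g^+)/2$. A product of $j$ factors in $\Pi_t(Y,\mu-3\eta)$ is therefore at most the product of the $j$ factors $2g^+/(b\mu(g^+))$, which has expectation at most $(2C/b)^j$. These expectations sum over $j$ to at most $1$ once $b\ge4C$. So the second condition fails somewhere in $[0,n]$ with probability $O(n\log^2n/c)$, which tends to $0$.

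For the third condition fix $0<I'<I''<I$. By Lemma~\ref{lem:rate} and density, some $g=g^{(i)}$ has $J(g)-\log C>b_iI''$. For large $n$ the list contains $G=G^{(i)}$. With $q=\lfloor b/b_i\rfloor$ we have $\mu(G)+\eta\le2(C\mu(g))^q$, and so
\[
\xi_t:=\log\frac{G(Y-\eps,t)}{b(\mu(G)+\eta)}\ge\log G(Y-\eps,t)-q\log(C\mu(g))-\log(2b).
\]
It follows that $\xi_t\ge-K_0b$ for a constant $K_0>0$, and by the weak law that $p_n=P(\xi_t<I''b)\to0$. Choose $\theta\in(0,1)$ with $(1-\theta)I''-\theta K_0\ge I'$. The probability that more than $\theta j$ of $j$ consecutive blocks have $\xi<I''b$ is at most $(2Cp_n^\theta)^j$. Thus, for all large $n$,
\begin{equation}\label{eq:drift}
P\Big(\sum_{u=0}^{j-1}\xi_{t-ub}<I'bj\Big)\le e^{-j},\qquad j\ge1,\ t\in\mathbb Z.
\end{equation}
Since $I'b\ell\ge\log c$ eventually, the third condition fails somewhere in $[0,n]$ with probability at most $(n+1)/n^2$. Hence $\pi\to0$.

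\medskip\noindent\textbf{The upper bounds}
The rules are translation invariant, so $\nu$ plays no role. For (b), apply Theorem~\ref{thm:upper} with $\delta/2$ in place of $\delta$, and note that $w=o(r_n)$.

For (a), take $I'\in(I/(1+\delta),I)$ and $j_n=\lceil\log c/(I'b)\rceil$. Then $j_n\to\infty$, $j_n\le\ell$ eventually, and $bj_n\sim(\log r_n)/I'$. Suppose that the intervention ends by $j\le r_n$, and put $t=j+bj_n$. On $(j,t]$ we have $\tilde X=Y-\eps$. By \eqref{eq:drift}, with probability at least $1-\pi-e^{-j_n}$, all of $[-n_0,0]$ is quiet and $t$ is a signal. Since $\kappa/n\to\alpha/(1-\alpha)>\rho$, we have $t\le\kappa$ for large $n$, uniformly in $j$. On this event $\hat\tau\le\hat\tau'\le j+bj_n$.

\medskip\noindent\textbf{The lower bound in (a)}
We use a change of measure in the manner of \citet{Lai}. The letter $b$ now denotes a fixed block length. Choose $b$, a law $Q\in\mathcal Q_b$ and a number $\Gamma>\KL(P^{(b)}\|Q)$ such that
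\[
\gamma:=\frac{(1-\delta)(\Gamma+2\log C)}{bI}<1.
\]
Cut $\mathbb Z$ into blocks of length $b$, with a uniform phase independent of $Y$. On each block, independently given $Y$ and the phase, draw $V\ge Y+\eps$ from the values of $Y$ on that block, using the coupling that defines $Q$. Let $u_t$ be the number of periods after $t$ in the block containing $t$. The process $W_t=(Y_t,V_t,u_t)$ is stationary.

For $j\in\mathbb N\cup\{\infty\}$, let $P_j$ refer to the intervention with $X_t=V_t$ if $t\ge1$ and $t+u_t\le j$, and $X_t=Y_t$ otherwise. It satisfies (F2), and it ends by $j$ when $j$ is finite. Under $P_\infty$ we have $R=\infty$, so $P_\infty(\tau_n<\infty)\le\alpha$.

Put $d=\lfloor(1-\delta)(\log r_n)/I\rfloor$. As $j$ runs through the positive multiples of $d+b$ up to $r_n$, the intervals $(j-b,j+d]$ are disjoint. For one such $j$, therefore,
\[
P_\infty(j-b<\tau_n\le j+d)\le1/\lfloor r_n/(d+b)\rfloor=r_n^{-1+o(1)}.
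\]
Let $j'\in(j-b,j]$ be the last time up to $j$ at which a block ends. The two records agree up to $j'$, so $P_j(\tau_n\le j')\le\alpha$.

Given the phase, the event $E=\{j'<\tau_n\le j+d\}$ is determined by any randomisation, the record up to $j'$, and the next $q=\lceil d/b\rceil+1$ blocks. Let $\Xi$ be the joint law of the first two. The law of all three is at most $C^q\,\Xi\otimes(P^{(b)})^{\otimes q}$ under $P_j$, and at least $C^{-q}\,\Xi\otimes Q^{\otimes q}$ under $P_\infty$. Let $Z_q$ be the sum of $\log(dP^{(b)}/dQ)$ over $q$ consecutive blocks of $Y$. Splitting $E$ according to whether this sum exceeds $q\Gamma$, and averaging over the phase, gives
\[
P_j(E)\le C^{2q}e^{q\Gamma}P_\infty(E)+P(Z_q>q\Gamma).
\]
The first term is at most $r_n^{\gamma-1+o(1)}$, and the second tends to $0$ by the weak law. Therefore $\limsup_nP_j(\tau_n\le j+d)\le\alpha<1$, which completes the proof.

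\end{document}
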